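\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\circarrow}{\stackrel{\bullet}{\rightarrow}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\times}
\newcommand{\id}{\mathrm{id}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\tp}{\mathrm{top}}

\begin{document}

\title{{\bf A classification of the identities that fail for the
well-founded fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carayol and \'Esik showed that the well-founded fixed point operation
violates some identities of iteration theories. We ask how many essentially
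different failures there are. When identities are read with parameters, there
are two: relative to the valid identities of the operation, every failing
identity of iteration theories is equivalent either to the composition identity
or to the double dagger identity. Exactly one theory of such identities lies
strictly between that of the well-founded fixed point and that of iteration
theories. It is realized by a category of approximators on infinite lattices,
but by none on lattices of finite height.
\end{abstract}

\section{Introduction}

Recursive definitions are often rearranged: a loop is rotated or unrolled,
two nested recursions are merged, or an unknown is eliminated from a system.
For least fixed points, the rearrangements that are always correct are given
by the identities of iteration theories, also called iteration categories
\cite{BE}. When an operation satisfies only some of these identities, one
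would like to know how far it is from satisfying all of them. The distance can
be large. For instance, the independence results for group identities in
\cite{Espower} give a continuum of equational theories between Conway theories
and iteration theories.

The well-founded semantics of logic programs \cite{VRS} has an abstract form
in approximation fixed point theory \cite{DMT}. Carayol and \'Esik \cite{CE}
made it into a dagger operation on a cartesian category $\bCL$ of
approximators. They verified several identities of iteration categories for
this operation and refuted four: the composition, squaring, pairing and double
dagger identities.

In this paper, we ask how these and all other failures are related. We call
two identities equivalent if each follows from the other together with the
identities valid in $\bCL$. Suppose first that identities are read \emph{with
parameters}, as the axioms of iteration categories are. We show that every
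identity that fails in $\bCL$ is then equivalent to the composition identity,
to the double dagger identity, or to $x=y$. Hence exactly three nontrivial
theories of such identities contain the theory of $\bCL$, and they form a
chain:
\[
\mbox{well-founded} \ \subsetneq\
\mbox{well-founded}+\mbox{composition} \ \subsetneq\
\mbox{iteration categories}.
\]
All three are theories of the well-founded fixed point operation itself, on
suitable subcategories of $\bCL$. On lattices of finite height, and so for
finite propositional programs, the middle one disappears: such a subcategory
satisfies either all identities of iteration categories, or no identity with
parameters beyond those of $\bCL$. For identities read without parameters, we
show that there is a weakest failure, namely the squaring identity.

The closest earlier result is the theorem of Simpson and Plotkin \cite{SP}
that the theory of iteration categories is maximally consistent. It concerns
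the top of the above chain, and our proof extends its idea from the labels of
a tree to the infinite branches. It is also known that the double dagger
identity implies the composition identity under suitable additional laws
\cite{EG,GSRP}. We show that the converse fails even in the presence of all
identities of $\bCL$.

\section{Identities and iteration categories}

A \emph{dagger operation} on a cartesian category takes $f: A \x B \to A$ to
$f^\dagger: B \to A$. As usual, we treat products as strictly associative. We
always assume the \emph{parameter identity}
$(f \circ (\id_A \x g))^\dagger = f^\dagger \circ g$, which allows us to use
functional notation. Given sorts, sorted variables $x$ and sorted function
symbols $\sigma$, the \emph{terms} are
\[
x, \qquad \sigma(t_1,\ldots,t_n), \qquad \rec_i(x_1 = t_1,\ldots,x_k = t_k).
\]
The last term binds $x_1,\ldots,x_k$ and stands for the component $x_i$ of the
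solution of the system. We omit the index when there is one equation, or when
we mean the list of all components. We write $\Omega$ for $\rec(x=x)$, of any
sort.

An interpretation assigns objects to sorts and morphisms to symbols. Each term
then denotes a morphism, the third kind being interpreted by
$\pi_i \circ \langle t_1,\ldots,t_k\rangle^\dagger$. An \emph{identity} $s=t$
between terms of the same sort \emph{holds} in a category if the two sides
agree under every interpretation. Any identity built from object and morphism
variables by the cartesian operations and dagger amounts to finitely many
identities of this form.

\begin{deff}
An identity holds with parameters if it holds after every symbol is given an
extra argument of a new sort, filled everywhere with the same new variable.
\end{deff}

An \emph{instance} of an identity is obtained by replacing sorts by lists of
sorts, variables by lists of variables, and each symbol by a list of terms in
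its arguments. If an identity holds, so do its instances, since sorts may be
interpreted by products. If it holds with parameters, then its instances hold
with parameters, even when the replacing terms have further free variables.

We will refer to the following identities. Read with parameters, they take
their usual categorical forms.

\medskip
{\sc Fixed point identity}
\[ \rec(x = f(x)) = f(\rec(x = f(x))). \]

{\sc Composition identity}
\[ \rec(x = f(g(x))) = f(\rec(y = g(f(y)))). \]

{\sc Squaring identity}
\[ \rec(x = f(f(x))) = \rec(x = f(x)). \]

{\sc Double dagger identity}
\[ \rec(y = \rec(x = f(x,y))) = \rec(x = f(x,x)). \]

{\sc Pairing identity} (second component)
\[ \rec_2(x = f(x,y),\, y = g(x,y)) = \rec(y = g(\rec(x = f(x,y)),y)). \]

An \emph{iteration category} is a cartesian category with dagger in which the
composition, double dagger and group identities hold with parameters
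\cite{Esgroup}. The form of the group identities will not matter here. Let
$\CL$ be the category of complete lattices and monotonic functions, with the
least fixed point operation $\mu$. Every term unfolds into a possibly infinite
tree, as recalled in Section~\ref{sec-trees}. We use the following
completeness theorem, see \cite{Esaxioms,BE,Esgroup,SP}.

\begin{thm}
\label{thm-it}
An identity holds in all iteration categories iff it holds in $\CL$ iff its
two sides have the same tree.
\end{thm}

Such an identity also holds with parameters, since adding the parameter keeps
the two trees equal.

\section{The category $\bCL$ and its fixed points}

For a complete lattice $A$, order $A \x A$ by $(x,x') \leq_p (y,y')$ iff
$x \leq y$ and $x' \geq y'$. The category $\bCL$ of \cite{CE} has the complete
lattices as objects. A morphism $f: A \circarrow B$, or \emph{approximator},
is a $\leq_p$-monotonic function
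$f = \langle f_1,f_2\rangle : A \x A \to B \x B$. Direct products of lattices
make $\bCL$ cartesian.

Given $f : A \circarrow A$, put $s_1(x') = \mu x. f_1(x,x')$ and
$s_2(x) = \mu x'. f_2(x,x')$. The \emph{well-founded fixed point} $f^\ddag$ is
the $\leq_p$-least fixed point of $(x,x') \mapsto (s_1(x'),s_2(x))$. Its first
component is $\mu x. s_1(s_2(x)) = \mu x.\mu y. f_1(y,s_2(x))$. By the double
dagger identity in $\CL$, we obtain
\begin{equation}
\label{eq-wf}
f^\ddag = (a,s_2(a)), \quad \mbox{where}\quad a = \mu x. f_1(x,s_2(x)).
\end{equation}
For $f: A \x B \circarrow A$, the morphism $f^\ddag: B \circarrow A$ is
computed separately for each value of the parameter. Thus an identity that
holds in $\bCL$ holds there with parameters.

It is proved in \cite{CE} that the parameter, fixed point and group identities
hold in $\bCL$. The squaring identity does not. Indeed, on the two-element
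lattice $\two$, the \emph{negation} $f(x,x') = (\neg x',\neg x)$ has
$f^\ddag = (0,1)$ and $(f \circ f)^\ddag = (0,0)$.

\begin{deff}
A wf-category is a cartesian category with a dagger operation that satisfies
every identity valid in $\bCL$. It is trivial if any two parallel morphisms
are equal.
\end{deff}

\section{Marked trees}
\label{sec-trees}

The two sides of the squaring identity have the same tree. What separates them
is the set of places at which the recursion restarts. In this section we add
this information to the tree.

Consider a term whose bound variables have distinct names. Its
\emph{binders} are the occurrences of subterms $\rec_i(\ldots)$. A \emph{walk}
starts at the root of the term and makes moves of three kinds.
\begin{itemize}
\item A \emph{step} leads from $\sigma(t_1,\ldots,t_n)$ to one of the $t_i$.
\item An \emph{entry} leads from $\rec_i(x_1=t_1,\ldots,x_k=t_k)$ to $t_i$.
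\item A \emph{return} to this binder leads from an occurrence of one of its
variables $x_j$ to $t_j$.
\end{itemize}
Entries and returns are called \emph{silent}. They involve no choice. A maximal
sequence of silent moves reaches a symbol, reaches a free variable, or is
infinite. The possible sequences of steps form the \emph{tree} of the term,
whose nodes are labeled in these three cases by the symbol, the variable, or
$\Omega$. A \emph{branch} is an infinite path from the root of the tree. Its
$n$th step is also called \emph{position} $n$.

An infinite walk makes infinitely many returns. Among the binders to which it
returns infinitely often, choose an outermost one. The walk can leave this
binder only by returning to an enclosing one, so eventually it stays inside.
Hence the binder is unique, and we call it \emph{dominant}.

\begin{deff}
Position $n$ of a branch is a mark if the corresponding walk returns to its
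dominant binder between steps $n$ and $n+1$. Two terms have the same marked
tree if they have the same tree and, on each branch, their sets of marks
differ in only finitely many positions.
\end{deff}

Each branch has infinitely many marks. From now on we describe sets of marks
only up to finite differences. Two rules follow directly from the definition.
\begin{itemize}
\item[(M1)] The tree of $t[u/x]$ is obtained by grafting the tree of $u$ at the
leaves $x$ of the tree of $t$. A branch inherits its marks from $t$ or, after
a shift, from $u$.
\item[(M2)] The tree of $\rec_i(x_1=t_1,\ldots,x_k=t_k)$ is obtained from that
of $t_i$ by repeatedly grafting the tree of $t_j$ at the leaves $x_j$. Endless
grafting at one node gives $\Omega$. A branch with infinitely many grafting
points is marked at these points. Any other branch eventually stays in one
copy of some $t_j$ and inherits its marks.
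\end{itemize}

For example, the terms
\begin{equation}
\label{eq-three}
\rec(x=f(g(x))), \qquad f(\rec(y=g(f(y)))), \qquad \rec_1(x=f(y),\, y=g(x))
\end{equation}
all have the tree $fgfg\cdots$. Their marks are the even positions, the odd
positions, and all positions, respectively. Both sides of the double dagger
identity unfold into the full binary tree, with branches
$d_1d_2\cdots \in \{1,2\}^\omega$. On the right side, all positions are marks.
On the left side, the marks are the positions $n$ with $d_n=2$ if there are
infinitely many of them, and all positions otherwise.

Call two infinite sets of positions \emph{commensurable} if, for some $N$,
every interval containing $N$ elements of either set contains an element of
the other. This property is not affected by finite changes.

\begin{deff}
An identity has
\begin{itemize}
\item type $0$ if its sides have the same marked tree;
\item type $1$ if it does not have type $0$, but its sides have the same tree
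and commensurable marks on every branch;
\item type $2$ if its sides have the same tree and incommensurable marks on
some branch;
\item type $3$ if its sides have different trees.
\end{itemize}
\end{deff}

Thus the fixed point identity has type $0$, the composition and squaring
identities have type $1$, and the double dagger and pairing identities have
type $2$.

\subsection{Ranked graphs}

By a \emph{graph} we mean a finite directed graph whose nodes are labeled by
symbols, variables or $\Omega$, in accordance with the sorts. A node labeled by
an $n$-ary symbol has $n$ ordered outgoing edges, and the other nodes have
none. A \emph{ranking} $r$ assigns a natural number to each edge. Each node $v$
unfolds into a tree. We mark a branch of this tree at the edges of the largest
rank that it meets infinitely often. A term with this marked tree
\emph{represents} $v$.

A \emph{cycle} is a nonempty closed path, not necessarily simple, and a
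\emph{loop} is the set of edges of a cycle. We write $\tp_r(L)$ for the set of
edges of largest rank in a loop $L$. The edges that a branch uses infinitely
often form a loop $L$, and the branch is marked at the edges in $\tp_r(L)$.

\begin{lem}
\label{lem-graph}
Every term represents a node of a ranked graph, which can be constructed in
polynomial time. Conversely, every node of a ranked graph is represented by a
term.
\end{lem}

{\sl Proof.} Given a term, take as nodes its occurrences of symbols, its free
variables, and a node $\Omega$ of each of its sorts. An edge is a step followed
by all subsequent silent moves. Its rank is the largest height, as a subterm,
of a binder to which it returns, or $0$ if there is no return. The dominant
binder is higher than all binders inside it, so the marks are correct.

For the converse, we use induction on the number of edges of the graph $G$
that lie on cycles. If there are none, all trees are finite and the claim is
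clear. Otherwise let $M$ be any nonempty set of such edges, and let $\bar m$
denote the target of an edge $m$. Form $G_M$ by redirecting each $m \in M$ to a
new leaf, labeled by a new variable $x_m$. By induction, each node $v$ of $G_M$
is represented by a term $t_v(x)$, where $x = (x_m)_{m\in M}$. For a node $v$
of $G$, define
\begin{equation}
\label{eq-cut}
[M,r]_v = t_v\bigl(\rec((x_m = t_{\bar m}(x))_{m \in M})\bigr).
\end{equation}
By (M1) and (M2), the tree of this term is the unfolding of $v$ in $G$. A
branch that uses $M$ infinitely often is marked at its edges in $M$, and any
other branch is marked according to $r$.

Now take $M = \tp_r(K)$ for a maximal loop $K$. A branch that uses $M$
infinitely often eventually stays in $K$. Hence $[M,r]_v$ represents $v$. \eop

Suppose that $s$ and $t$ have the same tree. Take the product of their graphs,
in which the $i$th edge of a pair of nodes is the pair of their $i$th edges,
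and keep the part reachable from the pair of roots. We obtain a single rooted
graph with two rankings, $r$ for $s$ and $r'$ for $t$. We call it the
\emph{graph of the identity} $s=t$.

\begin{lem}
\label{lem-loops}
Suppose that $s$ and $t$ have the same tree, and consider the graph of $s=t$.
\begin{itemize}
\item[(a)] The identity has type $0$ iff $\tp_r(L) = \tp_{r'}(L)$ for every
loop $L$.
\item[(b)] It has type at most $1$ iff, for every loop $L$, each cycle within
$L$ that meets one of $\tp_r(L)$ and $\tp_{r'}(L)$ also meets the other.
\end{itemize}
\end{lem}

{\sl Proof.} Since all nodes are reachable, every loop is the set of edges used
infinitely often by some branch. This gives (a).

Suppose that a cycle within $L$ meets exactly one of the two sets. Take a
branch that alternates between traversing all of $L$ and repeating this cycle
more and more times. Its two sets of marks are incommensurable. Conversely,
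assume the condition in (b). A path within $L$ that uses one of the two sets
more than $|L|$ times repeats an edge of this set. It therefore contains a cycle
meeting this set, and so it meets the other set. Thus the marks are
commensurable on every branch. \eop

\begin{cor}
\label{cor-ptime}
The type of an identity between terms can be computed in polynomial time.
\end{cor}

{\sl Proof.} The product construction detects whether the trees differ. Suppose
they do not. A loop $L$ with largest ranks $i$ and $j$ is contained in a maximal
loop $K$ of the subgraph of edges $e$ with $r(e) \leq i$ and $r'(e) \leq j$.
Each condition of Lemma~\ref{lem-loops} passes from $K$ to $L$. So only
polynomially many loops need to be tested, and each test reduces to
reachability. \eop

\begin{remark}
{\rm
Ranked graphs resemble deterministic parity automata, and the analysis of
automata through their loops goes back to Wagner \cite{Wagner}. Here a ranking
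selects a set of positions on a branch, rather than deciding acceptance.
}
\end{remark}

\section{Identities that hold}

In this section we show that the value of a term in $\bCL$ depends only on its
marked tree. We prove a more precise statement, which will be needed in
Section~\ref{sec-sub}. The \emph{height} of a lattice is the supremum of the
numbers $n$ such that it has a chain $a_0 < \cdots < a_n$. Under an
interpretation, the \emph{lattice of a binder} is the product of the lattices
of its variables.

\begin{prop}
\label{prop-branch}
Let $s$ and $t$ have the same tree. Fix an interpretation in $\bCL$ and values
of the free variables, and suppose that the value of $s$ is not $\leq_p$ the
value of $t$. Then there are a branch and a set $Z$ of positions such that $Z$
contains only finitely many marks of $s$ and infinitely many marks of $t$.

If the lattices of all binders of $t$ have height less than an integer $N$,
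then in addition, from some position on, $Z$ contains at least one of any $N$
consecutive marks of $t$.
\end{prop}

{\sl Proof.} For a pair $X=(x,x')$, write $X^+ = x$ and $X^- = x'$. Let
$\sqsubseteq$ denote $\leq$ on components of sign $+$ and $\geq$ on components
of sign $-$. Thus $X \leq_p Y$ iff
$X^\varepsilon \sqsubseteq Y^\varepsilon$ for both signs $\varepsilon$.

Let $f: A \circarrow A$ and $f^\ddag = (a,s_2(a))$. For ordinals $\alpha$,
define
\begin{align*}
P_\alpha &= (a_\alpha, s_2(a_\alpha)), &
a_\alpha &= \bigvee_{\beta<\alpha} f_1(P_\beta),\\
Q_\alpha &= (a,b_\alpha), &
b_\alpha &= \bigvee_{\beta<\alpha} f_2(Q_\beta).
\end{align*}
By (\ref{eq-wf}), both sequences are eventually equal to $f^\ddag$. Let
$\kappa$ be least with $Q_\kappa = f^\ddag$. If $A$ has height less than $N$,
then $\kappa < N$. We have:
\begin{itemize}
\item[(P)] $P_\alpha^+$ is the $\sqsubseteq$-supremum of the $f(P_\beta)^+$
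with $\beta<\alpha$, and $P_\alpha^- = f(P_\alpha)^-$;
\item[(Q)] $Q_\alpha^-$ is the $\sqsubseteq$-infimum of the $f(Q_\beta)^-$
with $\beta<\alpha$, and $Q_\alpha^+ = f(Q_\kappa)^+$.
\end{itemize}

We construct a walk in $s$ and a walk in $t$ with the same steps, together with
a current sign $\varepsilon$. Every binder enclosing a current subterm carries
an ordinal $\alpha$. Given the values of the outer variables, the right sides
of this binder define a morphism $f : A \circarrow A$. We give its variables
the value $P_\alpha$ if it is in $s$, and $Q_\alpha$ if it is in $t$. We
maintain the invariant
\begin{equation}
\label{eq-inv}
U^\varepsilon \not\sqsubseteq V^\varepsilon,
\end{equation}
where $U$ and $V$ are the values of the current subterms of $s$ and $t$. By
assumption, it holds initially for some sign.

Silent moves are made on one side at a time and keep the sign. At an entry, we
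give the binder the least ordinal at which its sequence reaches $f^\ddag$. By
the fixed point identity, the current value does not change. At a return, we
discard the ordinals of the inner binders and update the ordinal $\alpha$ of
the binder concerned as follows.
\begin{itemize}
\item In $s$ with sign $+$, (P) gives some $\beta < \alpha$ that preserves
(\ref{eq-inv}), and we replace $\alpha$ by $\beta$. With sign $-$, we keep
$\alpha$, and $U^-$ does not change.
\item In $t$ with sign $-$, (Q) gives some $\beta<\alpha$ that preserves
(\ref{eq-inv}), and we replace $\alpha$ by $\beta$. With sign $+$, we reset
$\alpha$ to $\kappa$, and $V^+$ does not change.
\end{itemize}
Once an infinite walk stays inside its dominant binder, the ordinal of that
binder changes only at returns to it. Therefore:
\begin{itemize}
\item[($*$)] An infinite walk in $s$ returns to its dominant binder with sign
$+$ only finitely often. An infinite walk in $t$ does so infinitely often.
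Under the height assumption, it eventually does so at least once in any $N$
consecutive returns to that binder.
\end{itemize}

The current node of the common tree cannot be labeled $\Omega$. Otherwise either
walk could be continued silently forever with a constant sign. This contradicts
($*$) for $s$ if the sign is $+$, and for $t$ if it is $-$. By (\ref{eq-inv}),
the node cannot be labeled by a free variable either. So after finitely many
silent moves, both walks reach the same symbol. Its interpretation is
$\leq_p$-monotonic, so (\ref{eq-inv}) holds for some pair of corresponding
arguments and some sign. We step to these arguments and adopt that sign.

Continuing in this way, we obtain a branch. Let $Z$ be the set of steps at
which the sign $+$ is adopted. The claims follow from ($*$). \eop

\begin{cor}
\label{cor-zero}
Every identity of type $0$ holds with parameters in every wf-category.
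\end{cor}

{\sl Proof.} Proposition~\ref{prop-branch}, applied in both directions, shows
that it holds in $\bCL$. Hence it holds there with parameters. \eop

\begin{remark}
{\rm
The use of ordinals above is the signature method of Streett and Emerson
\cite{SE}. Conditions on the signs along infinite paths are familiar from the
game semantics of well-founded negation \cite{GRW} and, for nested definitions,
from nested justification systems \cite{MHBD}.
}
\end{remark}

\section{Identities that fail}

By Corollary~\ref{cor-zero}, in a wf-category we may replace a term by any term
with the same marked tree. We first use this to extract a standard identity
from any identity of nonzero type.

\begin{prop}
\label{prop-extract}
Suppose that $s=t$ holds in a wf-category $\C$.
\begin{itemize}
\item[(a)] If it has type $1$ or $2$, then the composition identity holds in
$\C$.
\item[(b)] If it has type $2$, then the double dagger identity holds in $\C$.
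\item[(c)] If it has type $3$, then $c = \Omega$ holds in $\C$, where $c$ is a
constant symbol.
\end{itemize}
If $s=t$ holds with parameters, then so does the resulting identity.
\end{prop}

{\sl Proof.} We construct instances of $s=t$ as follows. Take a finite set of
\emph{states}, each carrying a new sort. Replace every old sort by the list of
these sorts, and every variable $x$ by a list $(x^q)_q$ indexed by the states.
Replace every symbol $\sigma$, with arguments $z_1,\ldots,z_n$, by a list of
terms $\sigma^q$. Each $\sigma^q$ will be $\Omega$, a variable $z_i^{q'}$, or a
new symbol applied to such variables. A term $u$ then becomes a list $(u^q)_q$,
and $s^q = t^q$ holds in $\C$ for every $q$.

A walk in $u^q$ is a walk in $u$ accompanied by a state, initially $q$. Silent
moves keep the state. At a symbol $\sigma$ in state $p$, the walk arrives at
$\Omega$ if $\sigma^p = \Omega$. Otherwise it continues to the $i$th argument
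in state $q'$, for a variable $z_i^{q'}$ in $\sigma^p$. This counts as a step of
$u^q$ only if $\sigma^p$ contains a new symbol. On a branch of $u^q$, the
dominant binder is a copy of the dominant binder of the walk in $u$, and
eventually the returns to the two correspond. Thus a branch of $u^q$ arises
from a branch of $u$ by merging consecutive positions, and \emph{a merged
position is a mark iff one of its constituents is a mark}.

The states will be the places along certain paths. Different visits to a node
count as different places, except that the two ends of a cycle are identified.
Suppose that a place $p$ has label $\sigma$, and that the path continues along
the $i$th edge to the place $p'$. We say that $p$ \emph{forwards} if
$\sigma^p = z_i^{p'}$. All terms $\sigma^p$ not specified below are $\Omega$.
The initial state $q$ is always the place at the root.

(a) By Lemma~\ref{lem-loops}, after exchanging $s$ and $t$ if necessary, the
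graph of $s=t$ has a loop $L$ and an edge
$e_1 \in \tp_r(L) \setminus \tp_{r'}(L)$. Choose a cycle $e_1e_2\cdots e_n$
whose set of edges is $L$. Since $\tp_{r'}(L)$ is nonempty, $n \geq 2$. The
states are the places on this cycle and on a path from the root to its start.
The place between $e_1$ and $e_2$ has sort $B$, and all others have sort $A$.
All places forward, except that we apply $f: B \to A$ to the forwarded variable
at the place before $e_1$, and $g: A \to B$ at the place before $e_2$.

Both $s^q$ and $t^q$ have the tree $fgfg\cdots$. The odd positions come from
$e_1$, and the even positions come from merging $e_2,\ldots,e_n$. So the marks
of $t^q$ are the even positions, while those of $s^q$ are either the odd
positions or all positions. Compare this with (\ref{eq-three}). In the first
case, we have the composition identity. In the second case, we have
\[ \rec_1(x=f(y),\,y=g(x)) = \rec(x=f(g(x))). \]
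Exchanging the roles of $f$ and $g$, and reordering the two equations, gives
\[ \rec_2(x=f(y),\,y=g(x)) = \rec(y=g(f(y))). \]
By the fixed point identity, the first component of the solution is $f$ applied
to the second. This is again the composition identity.

(b) After exchanging $s$ and $t$ if necessary, there are a loop $L$ and a cycle
$c_1$ within $L$ that meets $\tp_{r'}(L)$ but not $\tp_r(L)$. Let $c_2$ be a
cycle with the same start whose set of edges is $L$. The states are the places
on $c_1$, on $c_2$, and on a path from the root to their start. These three
paths share just one place $o$. All states have sort $A$, and all except $o$
forward. For the label $\sigma$ of $o$, put
\[ \sigma^o = f(z_{i_1}^{p_1}, z_{i_2}^{p_2}), \]
where $c_k$ leaves $o$ along the $i_k$th edge and arrives at the place $p_k$.

Both $s^q$ and $t^q$ unfold into the full binary tree. Position $n$ of the branch
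$d_1d_2\cdots$ comes from merging the edges of $c_{d_n}$. If infinitely many
$d_n$ equal $2$, then the underlying branch has loop $L$. In this case the marks
of $s^q$ are the positions with $d_n=2$, and all positions are marks of $t^q$.
Otherwise the underlying branch eventually repeats $c_1$, and all positions are
marks of both terms. These are the marked trees of the two sides of the double
dagger identity.

(c) Take a shortest path to a node at which the two trees have different
labels. One of the labels, say the label $\ell$ in the tree of $s$, is not
$\Omega$. The states are the places on this path, all of sort $A$. All of them
forward except the last one, $p$. If $\ell$ is a symbol, put $\ell^p = c$. If it
is a variable, substitute $c$ for $\ell^p$. Substitute $\Omega$ for all other
free variables. Then $s^q$ has the one-node tree $c$, and $t^q$ has the
one-node tree $\Omega$.

We have used only instances of $s=t$ and identities of type $0$. Hence the
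same derivations work with parameters. \eop

\begin{remark}
{\rm
Part (c) is essentially the maximality argument of \cite{SP}. The use of the
system $x=f(y)$, $y=g(x)$ at the end of (a) goes back to Freyd's work on
initial algebras \cite{Freyd}.
}
\end{remark}

Next we determine the consequences of the composition identity. The following
lemma eliminates an unknown that does not occur in its own right side.

\begin{lem}
\label{lem-elim}
If the composition identity holds in a wf-category, then so do the squaring
identity and
\begin{equation}
\label{eq-elim}
\rec_1(x = g(x,y),\, y = h(x)) = \rec(x = g(x,h(x))).
\end{equation}
The same is true with parameters.
\end{lem}

{\sl Proof.} Let $F(x,z) = (x,h(z))$ and $G(x,y) = (g(x,y),x)$. The system on
the left of (\ref{eq-elim}) is given by $F \circ G$. Since $F$ preserves the
first component, the composition identity shows that the left side equals
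\[ \rec_1(x = g(x,h(z)),\, z = x). \]
This term has the same marked tree as the right side of (\ref{eq-elim}): in
both, the marks are the steps that arrive at a node labeled $g$.

Now take $g(x,y) = f(y)$ and $h(x) = f(x)$ in (\ref{eq-elim}). The left side
has the marked tree of $\rec(x=f(x))$, and we obtain the squaring identity.
\eop

\begin{prop}
\label{prop-derive}
If the composition identity holds with parameters in a wf-category $\C$, then
so does every identity of type $1$.
\end{prop}

{\sl Proof.} All equalities below are meant to hold in $\C$ with parameters.
Let $G$ be a graph with rankings $r$ and $r'$ that satisfy the condition on
loops in Lemma~\ref{lem-loops}(b). We show that the terms representing any node
$v$ under $r$ and under $r'$ are equal. We use induction on the number of edges
lying on cycles. If there are none, Corollary~\ref{cor-zero} applies.

Otherwise let $K$ be a maximal loop, $M = \tp_r(K)$ and $M' = \tp_{r'}(K)$. In
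the notation (\ref{eq-cut}), the node $v$ is represented by $[M,r]_v$ and by
$[M',r']_v$, respectively. We prove that
\[ [M,r]_v = [M,r']_v = [M \cup M',r']_v = [M',r']_v. \]
Every loop of $G_M$ is a loop of $G$. So the induction hypothesis applies to
$G_M$ and gives the first equality.

For the second, we add the edges of $M'$ one at a time. Suppose that
$M \subseteq H \subseteq M \cup M'$ and $e \in M' \setminus H$. Every cycle
through $e$ lies within $K$ and meets $M'$, so it meets $M$. Hence $e$ cannot be
reached from its target $\bar e$ in $G_H$.

For each node $w$, let $g_w(x,y)$ represent $w$ in $G_{H \cup \{e\}}$ under
$r'$, where $x = (x_m)_{m \in H}$ and $y = x_e$. The tree of $g_{\bar e}$ has no
leaf $y$, so we may take this term to be of the form $h(x)$. By (M1),
$g_w(x,h(x))$ represents $w$ in $G_H$. Writing $g$ for the list
$(g_{\bar m})_{m \in H}$, we therefore have
\begin{align*}
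[H,r']_v &= g_v(a,h(a)), & a &= \rec(x = g(x,h(x))),\\
[H \cup \{e\},r']_v &= g_v(b,b'), & (b,b') &= \rec(x = g(x,y),\, y = h(x)).
\end{align*}
Here $b' = h(b)$ by the fixed point identity, and $b=a$ by an instance of
(\ref{eq-elim}). This proves the second equality. The third is proved in the
same way, adding the edges of $M$ to $M'$. \eop

We can now state the classification.

\begin{thm}
\label{thm-main}
Let $\C$ be a wf-category, and read all identities with parameters.
\begin{itemize}
\item[(0)] Every identity of type $0$ holds in $\C$.
\item[(1)] An identity of type $1$ holds in $\C$ iff the composition identity
does.
\item[(2)] An identity of type $2$ holds in $\C$ iff the double dagger identity
does, iff $\C$ is an iteration category.
\item[(3)] An identity of type $3$ holds in $\C$ iff $\C$ is trivial.
\end{itemize}
Consequently, for some $k \in \{0,1,2,3\}$, the identities that hold with
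parameters in $\C$ are exactly those of type at most $k$.
\end{thm}

{\sl Proof.} Claim (0) is Corollary~\ref{cor-zero}, and (1) follows from
Propositions~\ref{prop-extract}(a) and \ref{prop-derive}.

Suppose that an identity of type $2$ holds. By Proposition~\ref{prop-extract},
the composition and double dagger identities hold. The group identities hold in
every wf-category, so $\C$ is an iteration category. Conversely, by
Theorem~\ref{thm-it}, an iteration category satisfies all identities of type at
most $2$. As the double dagger identity has type $2$, this proves (2).

With parameters, $c=\Omega$ says that all morphisms $P \to A$ are equal, for
all objects $P$ and $A$. This gives (3). Finally, let $k$ be the largest type of
an identity that holds in $\C$. The above arguments show that all identities of
type at most $k$ hold. \eop

We call $k$ the \emph{level} of $\C$. The next result needs no assumption about
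parameters.

\begin{thm}
\label{thm-weakest}
An identity holds in $\bCL$ iff it has type $0$. If a wf-category satisfies any
identity that fails in $\bCL$, then it satisfies
$(f \circ f)^\dagger = f^\dagger$ for all morphisms $f: A \to A$. Thus this
identity defines the greatest proper equational subclass of the class of
wf-categories.
\end{thm}

{\sl Proof.} An identity of type $1$ or $2$ implies the squaring identity by
Proposition~\ref{prop-extract}(a) and Lemma~\ref{lem-elim}. One of type $3$
implies it by Proposition~\ref{prop-extract}(c), since both sides of the
squaring identity are closed terms. The squaring identity fails in $\bCL$, so
every identity of nonzero type fails there. Together with
Corollary~\ref{cor-zero}, this proves all the claims. \eop

\begin{remark}
{\rm
By Corollary~\ref{cor-ptime}, one can decide which case of
Theorem~\ref{thm-main} applies to a given identity. This includes deciding
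validity in $\bCL$, a question raised in \cite{CE}. Moreover, the proof of
Proposition~\ref{prop-extract} yields a counterexample to every failing
identity. Interpret the new sorts by $\two$. In (a), let $f$ and $g$ be
negation, and in (c), let $c=(1,1)$. So negation on $\two$ accounts for all
failures.
}
\end{remark}

\section{Subcategories of $\bCL$}
\label{sec-sub}

In this section, a \emph{subcategory} of $\bCL$ is required to contain the
projections and to be closed under finite products, tupling and $^\ddag$. Every
subcategory is a wf-category, and we ask which levels occur.

The category $\bCL$ has level $0$. The approximators
$(x,x') \mapsto (g(x),g(x'))$ with $g$ monotonic form a subcategory isomorphic to
$\CL$, which has level $2$ by Theorem~\ref{thm-it}. For level $1$, we construct
an approximator that detects whether the gaps between marks are bounded.

\begin{prop}
\label{prop-middle}
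Let $A$ be the lattice of all sets of natural numbers. There is a morphism
$\sigma: A \x A \circarrow A$ that generates a subcategory of level $1$.
\end{prop}

{\sl Proof.} Consider the transition system on
$S = \{(n,k) : n \geq 1,\ k \geq 0\}$ with transitions
\[
(n,k+1) \to (n,k), \qquad (n,0) \to (n+1,k) \quad \mbox{for all } k > n.
\]
Call $(n,k)$ \emph{positive} if $k<n$, and \emph{negative} otherwise. After an
initial segment, an infinite run consists of positive blocks of lengths
$n,n+1,n+2,\ldots$, for some $n$. They are separated by nonempty finite negative
blocks, whose lengths can be chosen freely.

Enumerate the positive states and the negative states by the natural numbers.
Identify $(x,x') \in A \x A$ with the set consisting of the positive states with
index in $x$ and the negative states with index not in $x'$. Then $\leq_p$
becomes inclusion between subsets of $S$. Let $\sigma(X,Y)$ be the set of states
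with a successor in $X \cup Y$. The subcategory generated by $\sigma$ has the
objects $A^n$, and its morphisms are given by lists of terms over $\sigma$.

We claim that a state $q_0$ belongs to the value of such a term iff there is a
run $q_0 \to q_1 \to \cdots$ of one of the following kinds.
\begin{itemize}
\item[(i)] It has length $n$, the tree has a variable $x$ at depth $n$, and
$q_n$ belongs to the value of $x$.
\item[(ii)] It has length $n$, the tree has $\Omega$ at depth $n$, and $q_n$ is
negative.
\item[(iii)] It is infinite, and for some branch, $q_n$ is negative at all but
finitely many marks $n$.
\end{itemize}
We use induction on the term. The cases of a variable and of $\sigma$ are
immediate, so consider a system $x_1 = t_1,\ldots,x_k=t_k$. Define a relation $E$
on $\{1,\ldots,k\} \x S$ as follows: $(i,q) \mathrel{E} (j,q')$ iff, for some
$n$, the tree of $t_i$ has $x_j$ at depth $n$ and some run of length $n$ leads
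from $q$ to $q'$. Let $C$ be the set of $(i,q)$ such that $q$ has a run of kind
(i), (ii) or (iii) for $t_i$, where in (i) the variable is not among
$x_1,\ldots,x_k$. By induction, the right sides define the function
\[ X \mapsto C \cup \{u : u \mbox{ has an $E$-successor in } X\}. \]

We apply (\ref{eq-wf}), giving $(i,q)$ the sign of $q$. Under our
identification, $s_2$ is a greatest fixed point. For a set $X$ of positive
elements, $s_2(X)$ consists of the negative elements having an $E$-path through
negative elements that is infinite, reaches $C$, or reaches a predecessor of
$X$. The outer least fixed point in (\ref{eq-wf}) then allows finitely many
visits to positive elements. So the well-founded fixed point consists of the
elements having an $E$-path that either reaches $C$, or is infinite and
eventually negative.

Concatenate the runs that witness the edges of such a path, and apply (M2).
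Paths reaching $C$ give the runs for the leaves and branches inherited from a
copy of some $t_j$. Infinite paths with only finitely many nonempty runs give
the runs of kind (ii) for the newly created leaves $\Omega$. The remaining
infinite paths give the runs of kind (iii) for the branches with infinitely many
grafting points. Conversely, each of these runs yields such a path when cut at
the grafting points. This proves the claim.

A run of kind (iii) exists, from any given state, iff some branch has unbounded
gaps between consecutive marks. Indeed, if the gaps are bounded, then every long
enough positive block contains a mark. If they are unbounded, then we can choose
each negative block so that the next positive block falls into a gap. Hence the
function defined by a term depends only on its tree and on whether it has a
branch with unbounded gaps.

Consider an instance of the composition identity in which $f$ and $g$ are lists
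of terms over $\sigma$, possibly with further free variables. Its sides have the
same tree. A branch that eventually stays in one copy of $f$ or $g$ has the same
marks on both sides. On any other branch, the left side is marked at the
positions $m_i$ where the copies of $f$ begin, and the right side at the
positions $n_i$ where the copies of $g$ begin. Since
$m_1 \leq n_1 \leq m_2 \leq n_2 \leq \cdots$, one set has bounded gaps iff the
other does. So the composition identity holds with parameters.

On the other hand, $\rec(x = \sigma(x,x))$ has the value $\emptyset$, whereas
$\rec(y = \rec(x = \sigma(x,y)))$ has the value $S$. Thus the double dagger
identity fails, and the level is $1$. \eop

\begin{cor}
Exactly three classes of wf-categories that contain a nontrivial member can be
defined by identities with parameters. They are the class of all wf-categories,
the class of those satisfying the composition identity with parameters, and the
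class of iteration categories.
\end{cor}

{\sl Proof.} Every iteration category is a wf-category by
Theorems~\ref{thm-it} and \ref{thm-weakest}. By Theorem~\ref{thm-main}, there are
no classes other than those listed. They are distinct because the levels $0$,
$1$ and $2$ all occur. \eop

The infinite height of the lattice in Proposition~\ref{prop-middle} is
necessary.

\begin{thm}
\label{thm-finite}
Let $\C$ be a subcategory of $\bCL$ whose objects have finite height. If some
identity that fails in $\bCL$ holds with parameters in $\C$, then $\C$ is an
iteration category.
\end{thm}

{\sl Proof.} By Theorem~\ref{thm-main}, all identities of type at most $1$ hold
with parameters in $\C$, and it suffices to prove the double dagger identity.
Let $s$ and $t$ be its left and right sides. For $n \geq 1$, let $u_n$ be the term
for the component $y_0$ of the system
\[
y_0 = f(y_1,y_0),\quad \ldots,\quad y_{n-1} = f(y_n,y_0),\quad
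y_n = \rec(x = f(x,y_0)).
\]
It also unfolds into the full binary tree. On a branch $d_1d_2\cdots$ with
finitely many $2$'s, all positions are marks of both $u_n$ and $s$. On any other
branch, the marks of $s$ are the positions $j$ with $d_j=2$, and the marks of
$u_n$ are the positions $j,j+1,\ldots,j+n$ for these $j$. The two sets are
commensurable, so $s=u_n$ holds with parameters in $\C$ for every $n$.

Fix an interpretation of $f$ in $\C$ and a value of the parameter. Choose $n$
greater than the height of the lattice over which $x$ ranges. We apply
Proposition~\ref{prop-branch} twice, recalling that all positions are marks of
$t$. If $t \not\leq_p u_n$, we get a finite set $Z$ containing infinitely many
marks of $u_n$, which is absurd. If $u_n \not\leq_p t$, we get a set $Z$ that
meets every sufficiently late interval of $n$ positions, but contains only
finitely many marks of $u_n$. This is impossible too, since the marks of $u_n$
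include arbitrarily late intervals of $n$ positions. Hence $s$, $u_n$ and $t$
have the same value. \eop

\begin{remark}
{\rm
Theorem~\ref{thm-finite} is an equational counterpart of the fact that a player
who wins a B\"uchi game on a finite graph can visit the target at bounded
intervals, see \cite{CHH}.
}
\end{remark}

\begin{remark}
\label{rem-par}
{\rm
Parameters cannot be omitted from Theorem~\ref{thm-main}. The approximators
$(x,x') \mapsto (g(x),g(x'))$, where $g$ is monotonic and preserves the least
element, form a nontrivial subcategory. It satisfies the identity $c = \Omega$
of type $3$, although not with parameters.
}
\end{remark}

\section{Conclusion}

We classified the identities with parameters up to equivalence relative to the
valid identities of the well-founded fixed point operation. The four
identities refuted in \cite{CE} fall into two classes, composition with squaring
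and pairing with double dagger, and every other failing identity of iteration
categories belongs to one of them. The two classes can be separated by a
subcategory of $\bCL$, but not over lattices of finite height.

One question left open is the structure of the lattice of all equational classes
of wf-categories when identities are read without parameters.
Theorem~\ref{thm-weakest} identifies its greatest proper member, and
Remark~\ref{rem-par} shows that it is larger than the chain found here. Another is
to find a concrete description of the maximal subcategories of $\bCL$ that are
iteration categories. These would be the largest classes of approximators for
which the usual rearrangements of recursive definitions preserve the
well-founded semantics.

\end{document}
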